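# ON VERIFYING PREDICTIONS AS THEY ARRIVE: THE PRICE OF FIXED, RANDOM, AND ADAPTIVE ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *concurrent verifier* (CV) corrects the outputs of a model so that they satisfy a requirement. When the requirement couples $n$ predictions, the existing analysis lets the CV read all of them before it releases any. We ask what is lost when each label must be released before the next input is seen. Suppose that there are $K$ labels, that the requirement is an arbitrary condition on the outputs, and that batch correction changes an $\alpha$ fraction of the predictions on average. For a fixed arrival order, we determine the worst-case online cost exactly, for every label distribution. Over all distributions its order is $\min\{1,\sqrt{\alpha\log(K/\alpha)}\}$, and for balanced binary labels a batch cost of 1% can force an online cost of about 16.6%. The logarithm is due to the order. Under random arrivals the worst case is $\Theta(\min\{1,\sqrt{\alpha\log K}\})$. If the CV chooses which input to read next, it pays at most $4\sqrt\alpha$ for any number of labels, which is optimal up to a polylogarithmic factor in $1/\alpha$. None of these bounds depends on $n$.

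## 1 INTRODUCTION

The predictions of a deployed model often have to satisfy a requirement jointly. Every job must receive a worker, or a roster must obey rules that link different shifts. Many such systems also act on each prediction immediately, and a worker who has been dispatched cannot be recalled when the next one arrives.

A concurrent verifier (Nishino et al., 2022) is a module that checks and corrects the outputs of a model. Anonymous (n.d.) extended it to requirements over $n$ samples. Their CV replaces the vector of predictions by a feasible vector at minimum Hamming distance. They showed that in the realizable case, attaching this CV to an accurate model comes close to the best verified model in the class.

That CV works on a complete batch, since its correction of the first label may depend on the last input. A verifier that runs alongside the model cannot do this. It can always keep its outputs feasible, but an early choice may force many later corrections. This leaves a basic question: *if a requirement is cheap to enforce on a batch, how expensive can it be to enforce online?*

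We answer the question for arbitrary requirements on the output labels. Let $\alpha$ be the expected fraction of labels that the batch CV changes. Our results are the following.

**Fixed order:** For every label distribution $p$, the online cost is at most a single-letter function $\Phi_p(\alpha)$. Some requirements approach this value, even against a CV that sees $o(n)$ inputs ahead. The worst case over $p$ has order $\min\{1,\sqrt{\alpha\log(K/\alpha)}\}$ (§5).

**Random order:** If the positions arrive in a random order that the CV does not know in advance, the cost is at most $8\sqrt{\alpha\log K}$. This is optimal up to a constant whenever it is below one (§6).

**Adaptive order:** If the CV chooses the next position, the cost is at most $4\sqrt\alpha$ for every $K$. Binary requirements can force a cost of order $\sqrt\alpha/\log^{7/2}(1/\alpha)$ (§7).

**Learning:** In the realizable case, these online costs are the smallest errors that any online predictor can have. A CV attached at inference time attains them up to estimation errors (§8).

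### 1.1 USE CASES OF AN ONLINE CV

**Streams:** In the job assignment example of Anonymous (n.d.), workers may arrive one per time slot and need an answer at once. The order is then fixed.

**Asynchronous requests:** A requirement may link $n$ known sites whose inputs arrive after i.i.d. delays. The order is then random.

**Scheduled inspections:** An operator may choose which site to inspect next but must decide on it before leaving. The order is then adaptive.

## 2 RELATED WORK

Runtime shields correct a system's outputs as they are produced (Bloem et al., 2015), and dynamic programming yields shields with minimum expected deviation (Pandya & Wakankar, 2019). Benedikt et al. (2014) study streaming and non-streaming repair of regular languages on worst-case inputs. These works analyze a given finite-state specification. We seek a relation between the two costs that holds for all requirements.

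The closest upper bounds come from concentration of measure. The coupling of Marton (1986) moves a random point of a product space online into a set of measure $\mu$, changing an expected fraction at most $\sqrt{\log(1/\mu)/(2n)}$ of its coordinates. Online tampering of this kind was studied by Lichtenstein et al. (1989) and made algorithmic by Etesami et al. (2020). Beigi et al. (2025) showed that greedy coupling is the optimal online transport from a product measure to a given target law. For uniform labels, Marton's bound and the sphere-covering bound together already give an online cost of $O(\sqrt{\alpha\log(K/\alpha)})$. That route cannot give less, because good covering codes meet the sphere-covering bound. For general labels it can give nothing, because a requirement with small $\alpha$ can have $\mu=0$. We find the exact worst case in fixed order and go below that rate in the other two orders.

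Our proofs borrow two ideas. The entropy constraint in §5, with its converse and its block-Markov code, comes from work on communication through actions (Gossner et al., 2006; Cuff & Zhao, 2011, Theorem 5.1). Our addition there is to turn such a code into a requirement that is hard for every online verifier. In §6 and §7 we plant a hidden set and bound the information that it leaks. This is inspired by the spread lemma (Alweiss et al., 2021), especially its proof by Mossel et al. (2022). To our knowledge, it has not been applied to online correction before.

## 3 PRELIMINARIES

The label set is $[K]$ with $K\ge2$. For a distribution $\mathcal D$ on $\mathcal X\times[K]$, the error of $h:\mathcal X\to[K]$ is $L_{\mathcal D}(h)=\mathbb P[h(x)\ne y]$. A class $\mathcal H$ realizes $\mathcal D$ if one of its members has error zero. We write $d$ for Hamming distance and $L(\mathbf y',\mathbf y)=d(\mathbf y',\mathbf y)/n$.

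**Information measures:** Logarithms are natural. Entropy, mutual information, relative entropy and total variation distance are $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$. Let $H_{\rm b}$ be the binary entropy function, and put

$$\Lambda_K(a):=H_{\rm b}(a)+a\log(K-1).$$

Fano's inequality gives $H(Y\mid Z)\le\Lambda_K(a)$ for $[K]$-valued variables with $\mathbb P[Y\ne Z]\le a\le1/2$. We also use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the bound $\mathrm{KL}\le\chi^2$.

**Typical sequences:** The next fact combines the covering lemma with the size of conditionally typical sets (El Gamal & Kim, 2011, Chapters 2 and 3).

**Fact 3.1.** *Let $(U,Y,Z)$ take finitely many values, with $Z\sim p$. Let $\eta>0$ and $I(U;Z)<R<R'<H(Y\mid U,Z)$. For all large $m$, there are a set $\mathcal B$ of at most $e^{mR}$ length-$m$ sequences of values of $U$, a set $G$ with $p^m(G)=1-o(1)$, and a map $\mathbf u:G\to\mathcal B$ with the following property. For each $\mathbf z\in G$, at least $e^{mR'}$ sequences $\mathbf y$ make the empirical law of $(\mathbf u(\mathbf z),\mathbf y,\mathbf z)$ lie within total variation $\eta$ of the law of $(U,Y,Z)$.*

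## 4 ONLINE CONCURRENT VERIFIER

A *requirement* is a function $c:[K]^n\to\{0,1\}$ that is not identically zero. A vector $\mathbf y$ is *feasible* if $c(\mathbf y)=1$. Anonymous (n.d.) also lets $c$ depend on the inputs. That generality is impossible online: the rule that $y_1$ must equal a given nonconstant function of $x_n$ costs a batch CV at most one change, and no online CV can enforce it.

A model applied to i.i.d. inputs produces predictions $\mathbf Z=(Z_1,\dots,Z_n)\sim p^n$ for some distribution $p$ on $[K]$. The *batch cost* is

$$\alpha(c,p):=\frac1n\,\mathbb E\min_{\mathbf y:\,c(\mathbf y)=1}d(\mathbf Z,\mathbf y).$$

An *online CV* works in $n$ rounds. In round $t$, an unused position $J_t$ is selected. The CV reads $Z_{J_t}$ and irrevocably releases $Y_{J_t}$. It may randomize, and $\mathbf Y$ must be feasible. We consider three ways to select positions.

- In *fixed order*, $J_t=t$.
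- In *random order*, $J_t$ is uniform among the unused positions and is announced in round $t$.
- In *adaptive order*, the CV chooses $J_t$ using what it has already read.

For $\star\in\{\mathrm{fix},\mathrm{rand},\mathrm{ada}\}$, the *online cost* $\beta_\star(c,p)$ is the minimum of $\mathbb E\,L(\mathbf Y,\mathbf Z)$ over online CVs. Until §8, the CV knows $p$. The worst-case price is

$$\Psi_\star(K,a):=\sup\{\beta_\star(c,p):\ \alpha(c,p)\le a\},$$

where the supremum is over $n$, $c$ and $p$.

All our verifiers imitate an auxiliary experiment, which we call a *rehearsal*. It consists of a random feasible vector $\tilde{\mathbf Y}$ and finite-valued messages $M_1,\dots,M_n$. Each $M_t$ specifies a position $J_t$, and these positions form a permutation. The *transcript* is

$$\Gamma_t:=(M_1,\tilde Y_{J_1},\dots,M_t,\tilde Y_{J_t}).$$

Let $Q_t$ be the conditional law of $\tilde Y_{J_t}$ given $(\Gamma_{t-1},M_t)$.

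**Lemma 4.1.** *Every rehearsal yields an adaptive-order CV whose expected number of changes is $\sum_t\mathbb E\,\mathrm{TV}(Q_t,p)$. The same cost is achievable in fixed order if $J_t=t$ for all $t$. It is achievable in random order if each $J_t$ is uniform among the unused positions conditionally on $\Gamma_{t-1}$.*

This is Marton's sequential coupling with messages added; Appendix A contains the proof. The messages may depend on all of $\tilde{\mathbf Y}$, and we exploit this freedom in §6 and §7.

## 5 FIXED ORDER

Call a triple $(U,Y,Z)$ *$a$-admissible* if $U$ takes finitely many values, $Y$ and $Z$ take values in $[K]$, and

$$Z\sim p,\qquad \mathbb P[Y\ne Z]\le a,\qquad H(Y,Z\mid U)\ge H(p).\tag{1}$$

Define

$$\Phi_p(a):=\sup\{\mathbb E\,\mathrm{TV}(P_{Y\mid U},p):\ (U,Y,Z)\text{ is $a$-admissible}\}.$$

**Theorem 5.1.** *Let $p$ be any distribution on $[K]$.*

*(i) For every $n$ and $c$, we have $\beta_{\rm fix}(c,p)\le\Phi_p(\alpha(c,p))$.*

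*(ii) For every $a\in(0,1]$ and $\gamma>0$, there are requirements $c_n$ on $n$ labels such that $\alpha(c_n,p)\le a$ for all large $n$ and*

$$\liminf_{n\to\infty}\beta_{\rm fix}(c_n,p)\ge\Phi_p(a)-\gamma.$$

*This remains true if the CV may read $Z_1,\dots,Z_{t+\ell}$ before releasing $Y_t$, for any $\ell=o(n)$.*

Appendix B contains the proof. The hard requirement splits the labels into blocks. A hash of each block specifies a linear inequality that the next block must satisfy. A batch CV uses a few changes to select an inequality that suits the next block. An online CV has to select the inequality before it sees that block.

**Corollary 5.2.** *Let $0<a\le1/2$. For every $p$, we have $\Phi_p(a)\le a+\sqrt{\Lambda_K(a)/2}$. With universal constants,*

$$\Psi_{\rm fix}(K,a)=\Theta\big(\min\{1,\sqrt{a\log(K/a)}\}\big).$$

*If $K=2$ and $p$ is uniform, then $\Phi_p(a)$ is the solution $\tau\in[0,1/2]$ of*

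$$H_{\rm b}(a)+H_{\rm b}(1/2+\tau)=\log2.\tag{2}$$

For $a=0.01$, equation (2) gives $\tau\approx0.166$. For fixed $K$, the online cost tends to zero with the batch cost, uniformly over $n$ and $c$. With enough labels, an arbitrarily small batch cost is compatible with a constant online cost.

## 6 RANDOM ORDER

The two terms of $\Lambda_K(a)$ measure two kinds of information that a batch CV can write into its output. The term $H_{\rm b}(a)$ comes from the choice of positions to change. The term $a\log(K-1)$ comes from the choice of new labels. Random order reduces the first contribution from about $a\log(1/a)$ to $O(a)$.

**Theorem 6.1.** *For all $n$, $c$ and $p$,*

$$\beta_{\rm rand}(c,p)\le8\sqrt{\alpha(c,p)\log K}.$$

*Conversely, $\Psi_{\rm rand}(K,a)\ge\frac1{500}\min\{1,\sqrt{a\log K}\}$ for $0<a\le1/2$.*

Appendix C contains the proof. The rehearsal draws fictitious predictions and corrects them as a batch. It then samples positions uniformly. Announcing a corrected position would leak about $\log(1/\alpha)$ nats about the fictitious predictions. Whenever the rehearsal samples such a position, it therefore announces a *decoy*, drawn independently from the posterior law of that position. The announced order is still exactly uniform given the transcript, and the leak falls to $O(\log K)$ nats per decoy.

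The upper bound assumes nothing about the smallest label probability. It holds even if the requirement demands labels that the model never predicts.

## 7 ADAPTIVE ORDER

A CV that controls the order can postpone the positions that are likely to need correction. This removes the dependence on the labels too.

**Theorem 7.1.** *For all $K$, $n$, $c$ and $p$,*

$$\beta_{\rm ada}(c,p)\le4\sqrt{\alpha(c,p)}.$$

*Conversely, $\Psi_{\rm ada}(K,a)=\Omega\big(\sqrt a/\log^{7/2}(1/a)\big)$ for $K\ge2$ and $0<a\le1/2$, with a universal constant.*

Appendix D contains the proof. The CV does not know which positions will need correction, since they depend on unread predictions. The rehearsal does know its own corrected positions and visits them last. We show that this choice of order leaks little information. For the lower bound, the position that should be postponed is determined by majorities that the CV cannot predict in its early rounds.

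Thus the exponent $1/2$ is the same in all three orders. In none of them is the online cost bounded by a constant multiple of the batch cost.

## 8 LEARNING WITH AN ONLINE VERIFIER

We now return to prediction error. Following Anonymous (n.d.), let $h^n_c$ apply $h$ to $n$ inputs and move the result to a nearest feasible vector. Put

$$\mathrm{OPT}:=\min_{h\in\mathcal H}\mathbb E_{(\mathbf x,\mathbf y)\sim\mathcal D^n}\,L(h_c^n(\mathbf x),\mathbf y).$$

An *online predictor* follows the protocol of §4 but reads the input $x_{J_t}$ itself.

**Theorem 8.1.** *Suppose that $\mathcal H$ realizes $\mathcal D$, and let $p$ be the label marginal of $\mathcal D$. Then $\mathrm{OPT}=\alpha(c,p)$, and the following hold in each order $\star$.*

*(i) Every online predictor with feasible outputs has expected loss at least $\beta_\star(c,p)$, even if it knows $\mathcal D$.*

*(ii) For every distribution $q$ on $[K]$, there is an online CV that depends only on $c$ and $q$ and, when attached to any model $\hat h$, has expected loss at most*

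$$\beta_\star(c,p)+2L_{\mathcal D}(\hat h)+2\,\mathrm{TV}(p,q).$$

Appendix E contains the proof. We can take $q$ to be the empirical label distribution. Then $O((K+\log(1/\delta))/\epsilon^2)$ examples give $\mathrm{TV}(p,q)\le\epsilon$ with probability $1-\delta$. If also $L_{\mathcal D}(\hat h)\le\epsilon$, the losses in the three orders are at most

$$\Phi_p(\mathrm{OPT})+4\epsilon,\qquad 8\sqrt{\mathrm{OPT}\log K}+4\epsilon,\qquad 4\sqrt{\mathrm{OPT}}+4\epsilon.$$

Anonymous (n.d., Theorem 8.1) bounds the batch loss by $\mathrm{OPT}+n\epsilon$, which tends to $\mathrm{OPT}$ as the model improves. Part (i) and our lower bounds show that no such guarantee holds online. This is so even when $\mathcal X=[K]$ and $\mathcal H$ contains only the identity, so knowing the requirement during training cannot close the gap.

## 9 CONCLUSION

We determined the worst-case price of releasing verified predictions immediately. The answer is exact in fixed order and tight up to constants in random order. In adaptive order a polylogarithmic gap remains, and we do not know whether $\sqrt\alpha$ is the true rate. Our results concern the number of corrections, and we do not claim that the verifiers are computationally efficient.

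## REPRODUCIBILITY STATEMENT

The appendices prove every new claim. Beyond elementary probability and information theory, they use only Fact 3.1 and the sharp Khintchine inequality stated in Appendix C.

## REFERENCES

- R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.
- Anonymous. On learning with a concurrent verifier: Convexity, improving bounds, and complex requirements. Manuscript, n.d.
- S. Beigi, O. Etesami, M. Mahmoody, and A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. arXiv:2509.21502, 2025.
- M. Benedikt, G. Puppis, and C. Riveros. The per-character cost of repairing word languages. *Theoretical Computer Science*, 539, 2014.
- R. Bloem, B. Könighofer, R. Könighofer, and C. Wang. Shield synthesis: Runtime enforcement for reactive systems. In *TACAS*, 2015.
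- P. Cuff and L. Zhao. Coordination using implicit communication. arXiv:1108.3652, 2011.
- A. El Gamal and Y.-H. Kim. *Network Information Theory*. Cambridge University Press, 2011.
- O. Etesami, S. Mahloujifar, and M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. In *SODA*, 2020.
- O. Gossner, P. Hernández, and A. Neyman. Optimal use of communication resources. *Econometrica*, 74(6), 2006.
- D. Lichtenstein, N. Linial, and M. Saks. Some extremal problems arising from discrete control processes. *Combinatorica*, 9(3), 1989.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3), 1986.
- E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.
- M. Nishino, K. Nakamura, and N. Yasuda. Generalization analysis on learning with a concurrent verifier. In *NeurIPS*, 2022.
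- P. K. Pandya and A. Wakankar. Specification and optimal reactive synthesis of run-time enforcement shields. arXiv:1909.08541, 2019.
- S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58(2), 1976.

## A PROOF OF LEMMA 4.1

*Proof.* The CV generates a transcript round by round. In round $t$, it draws $M_t$ from its conditional law in the rehearsal, given the transcript so far. In random order, it also conditions on $J_t$ being the position that has arrived. By the uniformity assumption, this produces the same law of $M_t$.

The real prediction $Z_{J_t}$ has law $p$ conditionally on everything generated or read so far. The CV draws its output from a maximal coupling of $p$ and $Q_t$, conditioned on $Z_{J_t}$. The output has law $Q_t$ and differs from $Z_{J_t}$ with probability $\mathrm{TV}(Q_t,p)$.

By induction, the generated transcript has the law of $\Gamma_t$. The output vector therefore has the law of $\tilde{\mathbf Y}$ and is feasible. Summing over rounds gives the cost. $\square$

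## B PROOFS OF THEOREM 5.1 AND COROLLARY 5.2

*Proof of Theorem 5.1(i).* Draw $\tilde{\mathbf Z}\sim p^n$, let $\tilde{\mathbf Y}$ be a nearest feasible vector, and set $M_t=J_t=t$. Let $T$ be an independent uniform element of $[n]$. Put $U=(T,\tilde Y_{<T})$, $Y=\tilde Y_T$ and $Z=\tilde Z_T$. Then $Z\sim p$ and $\mathbb P[Y\ne Z]=\alpha(c,p)$. Moreover,

$$nH(Y,Z\mid U)=\sum_tH(\tilde Y_t,\tilde Z_t\mid\tilde Y_{<t})\ge\sum_tH(\tilde Y_t,\tilde Z_t\mid\tilde Y_{<t},\tilde Z_{<t})=H(\tilde{\mathbf Y},\tilde{\mathbf Z})\ge nH(p).$$

So the triple is $\alpha(c,p)$-admissible. Lemma 4.1 gives a fixed-order CV of cost $\mathbb E\,\mathrm{TV}(P_{Y\mid U},p)$. $\square$

*Proof of Theorem 5.1(ii).* Choose an $a$-admissible triple with $\tau:=\mathbb E\,\mathrm{TV}(P_{Y\mid U},p)>\Phi_p(a)-\gamma/2$.

We may assume that both inequalities in (1) are strict. To see this, consider a second triple in which $U$ is a new constant symbol, $Z\sim p$, and $Y$ is obtained by cyclically shifting $Z$ with probability $a/2$. Both inequalities are strict for it. Mix it into the first triple with a small weight. Since $U$ identifies the component, $\tau$, $\mathbb P[Y\ne Z]$ and $H(Y,Z\mid U)$ are all affine in that weight.

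The strict entropy inequality says that $I(U;Z)<H(Y\mid U,Z)$. Fix $R<R'$ strictly between these numbers. Fix $0<\eta\le\gamma/6$ with $\mathbb P[Y\ne Z]+2\eta\le a$. Put $b=\lceil1/\eta\rceil$ and $m=\lfloor n/b\rfloor$, and take $\mathcal B$, $G$ and $\mathbf u$ from Fact 3.1. For $\mathbf z\in G$, let $\mathcal T(\mathbf z)$ be the set of at least $e^{mR'}$ sequences given there.

**The hash.** Let $\phi:[K]^m\to\mathcal B$ be uniformly random. The probability that $\phi(\mathcal T(\mathbf z))\ne\mathcal B$ for some $\mathbf z\in G$ is at most

$$K^me^{mR}\exp(-e^{m(R'-R)}),$$

which is below one for large $m$. Fix $\phi$ that maps every $\mathcal T(\mathbf z)$ onto $\mathcal B$.

**The requirement.** For each value $u$ of $U$, put

$$A_u=\{y:P_{Y\mid U=u}(y)>p(y)\},\qquad g_u(y)=\mathbf 1_{y\in A_u}-p(A_u).$$

Then $|g_u|\le1$, and

$$\mathbb E\,g_U(Y)=\tau,\qquad \mathbb E_{z\sim p}\,g_u(z)=0,\qquad g_u(y)-g_u(z)\le\mathbf 1_{y\ne z}.\tag{3}$$

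Split the first $bm$ labels into consecutive blocks $\mathbf y^1,\dots,\mathbf y^b$ of length $m$, and leave the rest unconstrained. The requirement $c_n$ is

$$\sum_{i=1}^m g_{\phi(\mathbf y^{j-1})_i}(y^j_i)\ge(\tau-2\eta)m\qquad(j=2,\dots,b).\tag{4}$$

**Batch cost.** With probability $1-o(1)$, every block $\mathbf Z^j$ lies in $G$. In that case choose $\mathbf y^j\in\mathcal T(\mathbf Z^j)$ for each $j$, with $\phi(\mathbf y^j)=\mathbf u(\mathbf Z^{j+1})$ for $j<b$. By the definition of $\mathcal T$, condition (4) holds, and each block has at most $(\mathbb P[Y\ne Z]+\eta)m$ changes. Hence $c_n$ is satisfiable and $\alpha(c_n,p)\le a$ for large $n$.

**Online cost.** A CV with lookahead $\ell$ releases $\mathbf Y^{j-1}$ before reading any $Z^j_i$ with $i>\ell$. By the second relation in (3),

$$\mathbb E\sum_{i=1}^m g_{\phi(\mathbf Y^{j-1})_i}(Z^j_i)\le\ell.$$

By (4) and the third relation in (3), the expected number of changes in block $j\ge2$ is at least $(\tau-2\eta)m-\ell$. For $\ell=o(n)$, the limit inferior of the cost is therefore at least

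$$(1-1/b)(\tau-2\eta)\ge\tau-3\eta\ge\Phi_p(a)-\gamma.\qquad\square$$

*Proof of Corollary 5.2.* An admissible triple satisfies $I(U;Z)\le H(Y\mid U,Z)\le\Lambda_K(a)$. The triangle, Pinsker and Jensen inequalities give

$$\mathbb E\,\mathrm{TV}(P_{Y\mid U},p)\le\mathbb P[Y\ne Z]+\mathbb E\,\mathrm{TV}(P_{Z\mid U},p)\le a+\sqrt{\Lambda_K(a)/2}.$$

Since $\Lambda_K(a)\le a\log(eK/a)$, this also proves the upper bound on $\Psi_{\rm fix}$.

For the lower bound, let $p$ be uniform on $K'=2\lfloor K/2\rfloor$ labels, and split these into two equal halves. Let $U$ select a half uniformly. Let $Y$ be uniform on that half with probability $1/2+\tau$, and uniform on the other half otherwise. Let $Z=Y$ with probability $1-a$, and otherwise let $Z$ be uniform on the other $K'-1$ labels. Then $Z\sim p$, $\mathrm{TV}(P_{Y\mid U},p)=\tau$, and

$$H(Y,Z\mid U)=\log(K'/2)+H_{\rm b}(1/2+\tau)+\Lambda_{K'}(a).$$

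The triple is thus admissible exactly when

$$\log2-H_{\rm b}(1/2+\tau)\le\Lambda_{K'}(a).\tag{5}$$

The left side is at most $4\tau^2$, because $\mathrm{KL}\le\chi^2$. Hence $\Phi_p(a)\ge\frac12\min\{1,\sqrt{\Lambda_{K'}(a)}\}$. Since $K\le3(K'-1)$ and $a\le1/2$,

$$\Lambda_{K'}(a)\ge a\log\frac{K'-1}{a}\ge\frac a3\log\frac Ka.$$

Theorem 5.1(ii) now gives the lower bound on $\Psi_{\rm fix}$.

For uniform binary labels, (5) shows that the solution of (2) is attained. Conversely, take any admissible triple of value $\tau$. Concavity of $H_{\rm b}$, condition (1) and Fano's inequality give

$$H_{\rm b}(1/2+\tau)\ge H(Y\mid U)\ge\log2-H(Z\mid Y,U)\ge\log2-H_{\rm b}(a).\qquad\square$$

## C PROOF OF THEOREM 6.1

We begin with a summation lemma and a construction that Appendix D also uses.

**Lemma C.1.** *Let $A\ge0$. Suppose that nonnegative numbers $B_0,\dots,B_N$ and $\kappa_1,\dots,\kappa_N$ satisfy $B_t+\kappa_t\le B_{t-1}+A/(N-t+1)$ for $t\in[N]$. Then*

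$$\sum_{t=1}^N\sqrt{\kappa_t/2}\le\sqrt{N(B_0+2A)}.$$

*Proof.* Put $w_t=\sqrt{N-t+1}$, so that $\sum_t1/w_t\le2\sqrt N$. Since $w_t$ decreases and $B_t\ge0$, summation by parts gives $\sum_tw_t(B_{t-1}-B_t)\le w_1B_0$. Hence $\sum_tw_t\kappa_t\le(B_0+2A)\sqrt N$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_t\sqrt{\kappa_t}\Big)^2\le\sum_tw_t\kappa_t\cdot\sum_t\frac1{w_t}\le2N(B_0+2A).\qquad\square$$

**The hidden pair.** Write $\alpha=\alpha(c,p)$. We assume $\alpha\le1/2$, as the upper bounds of Theorems 6.1 and 7.1 are trivial otherwise. Put $r=\alpha n$ and $k=\lfloor2r\rfloor\le n$.

Let $\mathcal E$ be the event that $\mathbf Z\sim p^n$ is within distance $k$ of a feasible vector. By Markov's inequality, $1-\mathbb P[\mathcal E]\le r/(k+1)\le\min\{1/2,r\}$. Let $\tilde{\mathbf Z}$ have the law of $\mathbf Z$ given $\mathcal E$. As functions of $\tilde{\mathbf Z}$, choose a feasible $\tilde{\mathbf Y}$ and a set $D\subseteq[n]$ of size exactly $k$ such that $\tilde Y_i=\tilde Z_i$ outside $D$.

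**The potential.** For a rehearsal built on this pair, let $R_t$ be the set of positions unused after round $t$. It is determined by $\Gamma_t$. Define

$$B_t:=\mathbb E\,\mathrm{KL}\big(P_{\tilde{\mathbf Z}_{R_t}\mid\Gamma_t}\,\big\|\,p^{R_t}\big)\ge0.$$

Since $-\log(1-x)\le2x$ on $[0,1/2]$,

$$B_0=-\log\mathbb P[\mathcal E]\le2r.\tag{6}$$

We track the potential with three standard rules. They apply to the divergence of $\tilde{\mathbf Z}_R$ from $p^R$ under any conditioning that fixes $R$ and a position $j\in R$.

- **(R1)** Conditioning on a further variable $W$ increases the expected divergence by $I(\tilde{\mathbf Z}_R;W)$. This is at most $I(\tilde{\mathbf Z};W)$, and hence at most $H(W)$.
- **(R2)** Conditioning on $\tilde Z_j$ and deleting $j$ from $R$ decreases the expected divergence by exactly $\mathrm{KL}(P_{\tilde Z_j}\|p)$. This is the chain rule.
- **(R3)** Deleting $j$ from $R$ does not increase the divergence.

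*Proof of the upper bound.* In round $t$, put $m=n-t+1$. Draw $V$ uniformly from $R_{t-1}$ with fresh randomness, and set $F=\mathbf 1_{V\in D}$.

- If $F=0$, let $J_t=V$.
- If $F=1$, draw $J_t$ from the conditional law of $V$ given $\Gamma_{t-1}$ and $F=1$. Use fresh randomness, so that $J_t$ is independent of $\tilde{\mathbf Z}$ given $\Gamma_{t-1}$ and $F=1$.

The message is $M_t=(J_t,F)$. Given $\Gamma_{t-1}$, the pairs $(J_t,F)$ and $(V,F)$ have the same law. So $J_t$ is uniform on $R_{t-1}$, and Lemma 4.1 applies in random order.

**Information in the message.** In this step, condition on a value of $\Gamma_{t-1}$. Put $\theta=|D\cap R_{t-1}|/m$ and $\bar\theta=\mathbb E\theta$. Then $\theta=\mathbb P[F=1\mid\tilde{\mathbf Z}]$, and $\theta\le\theta_*:=\min\{1,k/m\}$. If $\bar\theta\in\{0,1\}$, then $F$ is constant and carries no information. Otherwise, $\mathrm{KL}\le\chi^2$ gives

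$$I(\tilde{\mathbf Z};F)\le\frac{\operatorname{Var}\theta}{\bar\theta(1-\bar\theta)}\le\frac{\theta_*\bar\theta-\bar\theta^2}{\bar\theta(1-\bar\theta)}\le\theta_*.$$

Given $F=1$, the position $J_t$ is independent of $\tilde{\mathbf Z}$. Given $F=0$ and $\tilde{\mathbf Z}$, it is uniform on $R_{t-1}\setminus D$. The divergence of this law from the uniform law on $R_{t-1}$ is $\log\frac1{1-\theta}$. Mutual information is at most the expected divergence from any fixed law, so

$$I(\tilde{\mathbf Z};J_t\mid F)\le\mathbb E\Big[(1-\theta)\log\frac1{1-\theta}\Big]\le\bar\theta\le\theta_*.$$

Adding the two bounds gives $I(\tilde{\mathbf Z};M_t)\le2k/m$.

**Change of the potential.** By (R1), conditioning on $M_t$ adds at most $2k/m$. Next we condition on $\tilde Y_{J_t}$ and delete $J_t$.

If $F=0$, then $J_t\notin D$ and $\tilde Y_{J_t}=\tilde Z_{J_t}$. By (R2), the expected divergence falls by $\mathrm{KL}(Q_t\|p)$. If $F=1$, which has probability at most $k/m$, it rises by at most $\log K$, by (R1) and (R3). With $\kappa_t:=\mathbb E[\mathbf 1_{F=0}\,\mathrm{KL}(Q_t\|p)]$, we obtain

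$$B_t+\kappa_t\le B_{t-1}+\frac{k(2+\log K)}{n-t+1}.$$

**Cost.** The Pinsker and Jensen inequalities give

$$\mathbb E\,\mathrm{TV}(Q_t,p)\le\mathbb P[F=1]+\sqrt{\kappa_t/2}\le\sqrt{k/m}+\sqrt{\kappa_t/2}.$$

Sum over $t$, and use Lemma C.1, (6) and $k\le2r$:

$$n\beta_{\rm rand}(c,p)\le2\sqrt{kn}+\sqrt{n\big(2r+2k(2+\log K)\big)}\le\big(\sqrt8+\sqrt{10+4\log K}\big)\,n\sqrt\alpha.$$

The ratio of the last bracket to $\sqrt{\log K}$ decreases in $K$ and is below $8$ at $K=2$. $\square$

*Proof of the lower bound.* Put $g=\min\{\lfloor\log_2K\rfloor,\lfloor1/a\rfloor\}\ge1$. Let $s$ be the least odd integer with $gs\ge1/a$. Then $gs\le1/a+2g\le3/a$. Identify $2^g$ of the labels with $\{\pm1\}^g$, let $p$ be uniform on them, and forbid all other labels.

Take $n=1+gs$ positions, consisting of one special position and $g$ groups of size $s$. For each $l\in[g]$, require that coordinate $l$ of the special label equal the majority of the first coordinates of the labels in group $l$. Changing the special label always suffices, so $\alpha\le1/n\le a$.

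Fix a CV and a group $l$. Let $S$ be the sum of the first coordinates of the group's original predictions. Let $S'$ be the part of this sum that arrives before the special position. Let $\sigma$ be coordinate $l$ of the released special label.

The group's released sum must have sign $\sigma$, and one change moves the sum by at most two. So the number of changes in the group is at least

$$\tfrac12\max\{0,-\sigma S\}=\tfrac14(|S|-\sigma S).$$

Predictions that arrive after the special position have conditional mean zero. The number of group members that arrive before it is uniform on $\{0,\dots,s\}$. Therefore

$$\mathbb E[\sigma S]=\mathbb E[\sigma S']\le\mathbb E|S'|\le\frac1{s+1}\sum_{j=0}^s\sqrt j\le\frac23\sqrt s.$$

The last step uses $\sum_{j\le s}\sqrt j\le\frac23s^{3/2}+\frac12\sqrt s$, which follows from concavity and the trapezoid rule.

A sum of $s$ independent uniform signs satisfies $\mathbb E|S|\ge\sqrt{s/2}$ (Szarek, 1976). Each group thus needs at least $\frac14\big(\frac1{\sqrt2}-\frac23\big)\sqrt s\ge\sqrt s/100$ changes in expectation. Since $ga\ge\frac12\min\{1,a\log K\}$,

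$$\beta_{\rm rand}(c,p)\ge\frac{g\sqrt s}{100(1+gs)}\ge\frac1{200\sqrt s}\ge\frac{\sqrt{ga/3}}{200}\ge\frac{\min\{1,\sqrt{a\log K}\}}{500}.\qquad\square$$

## D PROOF OF THEOREM 7.1

*Proof of the upper bound.* Use the hidden pair and the potential of Appendix C, and put $N=n-k$. For $t\le N$, draw $M_t=J_t$ uniformly from $R_{t-1}\setminus D$. Then visit the remaining $k$ positions in increasing order.

Fix $t\le N$ and put $m=n-t+1$. The set $D$ is still contained in $R_{t-1}$. Given $\Gamma_{t-1}$ and $\tilde{\mathbf Z}$, the position $J_t$ is therefore uniform on $m-k$ of the $m$ unused positions. Comparing with the uniform law on $R_{t-1}$ gives

$$I(\tilde{\mathbf Z};M_t\mid\Gamma_{t-1})\le\log\frac m{m-k}\le\frac k{N-t+1}.$$

Also $\tilde Y_{J_t}=\tilde Z_{J_t}$. With $\kappa_t:=\mathbb E\,\mathrm{KL}(Q_t\|p)$, rules (R1) and (R2) yield

$$B_t+\kappa_t\le B_{t-1}+\frac k{N-t+1}.$$

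Each of the last $k$ rounds costs at most one change. Lemma 4.1, Pinsker's inequality, Lemma C.1 and (6) give

$$n\beta_{\rm ada}(c,p)\le k+\sqrt{N(2r+2k)}\le n(2\alpha+\sqrt{6\alpha}).$$

For $\alpha\le1/2$, we have $2\alpha+\sqrt{6\alpha}\le(\sqrt2+\sqrt6)\sqrt\alpha\le4\sqrt\alpha$. $\square$

*Proof of the lower bound.* Since $\Psi_{\rm ada}$ is nondecreasing in $a$, we may assume that $a$ is below a universal constant. Let $p$ be uniform on two labels $\pm1$, and forbid all other labels.

Put $b=\lceil\log_2(4/a)\rceil$ and $g=b+1$. Let $s$ be the largest odd integer with $gs\le2^b$, and let $n=gs$. For small $a$ we have $2^{b-1}\le n\le2^b$, and hence $2/a\le n\le8/a$.

Split the positions into groups $0,\dots,b$ of size $s$. Let $\mu_l(\mathbf y)$ be the majority in group $l$. Fix a surjection $\psi:\{\pm1\}^b\to[n]$. The requirement is

$$y_{\psi(\mu_1(\mathbf y),\dots,\mu_b(\mathbf y))}=\mu_0(\mathbf y).\tag{7}$$

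**Batch cost.** If (7) fails, flip the addressed label. If its group originally contained a label of the opposite sign, flip one such label as well; this preserves the group's sum. Otherwise the group was constant, and its majority survives the flip because $s\ge3$. In both cases all majorities are preserved, so (7) now holds. Thus $\alpha\le2/n\le a$.

**Online cost.** Put

$$T=\Big\lfloor\frac{s}{576g}\Big\rfloor,\qquad \Delta=\Big\lfloor\frac{\sqrt s}{12g}\Big\rfloor.$$

Both are positive for small $a$. Fix a CV, and let $S_l$ be the sum of the predictions that it reads in group $l$ during the first $T$ rounds. Each round increases $\sum_lS_l^2$ by one in conditional expectation. Hence

$$\mathbb E\sum_l|S_l|\le\sqrt{gT}\le\sqrt s/24.$$

With probability at least $1/2$, we have $\sum_l|S_l|\le\sqrt s/12$. Condition on any history of the first $T$ rounds with this property.

Let $W_l$ be the sum of the unread predictions in group $l$. The $W_l$ are independent, and each is a sum of at least $s/2$ uniform signs. So each is symmetric and has point masses at most $\sqrt{2/s}$. For either sign $\sigma_l$,

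$$\mathbb P[\sigma_l(S_l+W_l)\ge\Delta]\ge\tfrac12-(\Delta+|S_l|)\sqrt{2/s}.$$

For $\boldsymbol\sigma\in\{\pm1\}^g$, let $\mathcal E_{\boldsymbol\sigma}$ be the event that $\sigma_l(S_l+W_l)\ge\Delta$ for every $l$. These events are disjoint. Since $\sum_l(\Delta+|S_l|)\le\sqrt s/6$,

$$\mathbb P[\mathcal E_{\boldsymbol\sigma}]\ge2^{-g}\Big(1-2\sqrt{2/s}\sum_l(\Delta+|S_l|)\Big)\ge2^{-g-1}\ge\frac1{8n}.$$

For each of the $T$ positions $j$ already released, choose $\boldsymbol\sigma$ with $\psi(\sigma_1,\dots,\sigma_b)=j$ and $\sigma_0=-Y_j$. This gives $T$ distinct vectors.

On the event $\mathcal E_{\boldsymbol\sigma}$ of any such vector, the final output cannot have majority vector $\boldsymbol\sigma$, because (7) would fail at position $j$. The CV must therefore reverse a majority whose margin is at least $\Delta$. That takes at least $\Delta/2$ changes. Consequently,

$$\beta_{\rm ada}(c,p)\ge\frac1n\cdot\frac12\cdot\frac T{8n}\cdot\frac\Delta2=\Omega\big(n^{-1/2}g^{-7/2}\big),$$

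where we used $T=\Omega(n/g^2)$ and $\Delta=\Omega(\sqrt n/g^{3/2})$. Finally, $n\le8/a$ and $g=O(\log(1/a))$. $\square$

## E PROOF OF THEOREM 8.1

*Proof.* The true labels $\mathbf y$ have law $p^n$. Every feasible output is at least as far from $\mathbf y$ as a nearest feasible vector. A hypothesis of error zero attains this distance after batch correction. Hence $\mathrm{OPT}=\alpha(c,p)$.

For (i), we turn an online predictor into an online CV. On reading $Z_j$, draw $x_j$ from $\mathcal D$ conditioned on the label being $Z_j$, and pass $x_j$ to the predictor. The cost of this CV equals the expected loss of the predictor.

For (ii), we use the optimal dynamic program for $q$. Let $\mathbf s$ be a partial assignment of released labels. Put $v(\mathbf s)=\infty$ if $\mathbf s$ has no feasible completion, and $v(\mathbf s)=0$ if it is complete and feasible. Otherwise, for each unused position $j$, define

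$$f_{\mathbf s,j}(z)=\min_{y\in[K]}\big\{\mathbf 1_{y\ne z}+v(\mathbf s\cup\{j\mapsto y\})\big\}.$$

The value $v(\mathbf s)$ is obtained from the numbers $\mathbb E_{z\sim q}f_{\mathbf s,j}(z)$. In fixed order we take the next position $j$, in random order we average over the unused $j$, and in adaptive order we minimize over them. Backward induction gives $v(\emptyset)=n\beta_\star(c,q)$. The CV follows the minimizers, so its output is feasible for every sequence of predictions.

Each function $f_{\mathbf s,j}$ takes values in an interval of length one. Suppose that the predictions are i.i.d. with some law $p'$. In each round, the number of changes so far plus the current value of $v$ then grows by at most $\mathrm{TV}(p',q)$ in expectation. The cost of the CV is therefore at most

$$\beta_\star(c,q)+\mathrm{TV}(p',q).$$

Applying this bound to the CV designed for $p$, run on predictions with law $q$, also gives $\beta_\star(c,q)\le\beta_\star(c,p)+\mathrm{TV}(p,q)$.

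Now let $p'$ be the law of $\hat h(x)$, so that $\mathrm{TV}(p',p)\le L_{\mathcal D}(\hat h)$. A released label can be wrong only if $\hat h$ was wrong or the CV changed its prediction. The expected loss is thus at most

$$L_{\mathcal D}(\hat h)+\beta_\star(c,q)+\mathrm{TV}(p',q)\le\beta_\star(c,p)+2L_{\mathcal D}(\hat h)+2\,\mathrm{TV}(p,q).\qquad\square$$
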